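# DORE: Certifying More of a Top-N List against Data Poisoning Attacks, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake users can change what a recommender system shows to genuine users. PORE (Jia, Liu, Hu and Gong, 2023) certifies that $r$ of the top-$N$ items survive any such attack. It votes among base recommender systems that are each trained on $s$ users and each return $N'$ items. Let $\tau$ be the probability that a base system sees no fake user. PORE's certificate concedes to the attacker a vote mass of $\frac{1-\tau}{\tau}\min(c,N')$ on any $c$ competing items. For $N'\ge N$ it certifies nothing once $\tau\le 1/2$.

We propose DORE, which aggregates the same base systems differently. Under the same hypotheses, it concedes a smaller mass, which tends to $\frac{1-\tau}{\tau}\,\mathbb E\min(\mathrm{Bin}(c,\tau),N')$ for large $s$. No recommender system can certify from a smaller probability gap when $r=1$ or $N'\ge N$. The guarantee can be approached by training a number of base systems per user that is independent of the numbers of genuine and fake users.

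For long lists, we also determine how much can be certified below this gap. If the base systems nearly agree on clean data, the achievable guarantees are characterized, up to a constant factor, by a Kraft-type inequality. With disagreement $\varepsilon$ and $N'=N$, the optimal certified size is $\Theta(N\tau/(\tau+\varepsilon))$.

## 1 Introduction

A recommender system learns from ratings that anyone with an account can submit. An attacker can therefore register fake users and choose their ratings to spoil the lists of genuine users. A *certified* defense proves a limit on this damage for every possible choice of fake ratings.

PORE [1] is the first such defense for top-$N$ recommendation. It trains base recommender systems on random sets of $s$ out of $n$ users and returns the $N$ items with the most votes. Its main theorem turns bounds on the clean vote shares into a *certified intersection size* $r$ against $e$ fake users. Later work obtained better certificates by adding noise and limiting the number of ratings per fake user [2]. To our knowledge, PORE's theorem remains the best for unrestricted fake users.

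That theorem weakens quickly. A base system is free of fake users with probability $\tau\approx\exp(-se/n)$. If $N'=N$ and $\tau<1/2$, the poisoned base systems can outvote the clean ones on the entire list. A better analysis of the same vote cannot repair this.

**Our work:** A vote forgets which users each base system was trained on. DORE (Deletion-Optimized Recommender Ensemble) keeps this information. Each guess of the fake users selects the base systems that would be clean if the guess were right. These selections necessarily overlap, and a base system in an overlap has only $N'$ votes to share among the guesses. We determine the extremal overlap of many guesses and derive both certificates and impossibility results from it.

Our contributions are as follows:

- We strengthen the main theorem of [1] for all $N$, $N'$ and $r$, under its own hypotheses (Theorem 1). The resulting gap threshold is optimal among all recommender systems when $r=1$ or $N'\ge N$ (Theorem 2).
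- For long lists and nearly agreeing base systems, we characterize up to a constant factor how many items any recommender system can certify (Theorem 3). The answer can exceed the guarantee of every voting rule by an unbounded factor.
- We give a randomized algorithm that approaches the guarantee of Theorem 1 with $O(\log m)$ base systems per user, where $m$ is the number of items (Theorem 4).

## 2 Background

### 2.1 Recommender Systems

**Rating-score matrix:** The clean matrix $\mathbf M$ has one row for each of $n$ users and one column for each of $m$ items. Rows are unordered, so the position of a row does not reveal whether it is fake. We fix a genuine user $u$ throughout.

**Base algorithm:** Let $2\le s\le n$ and $d=s-1$. For a set $Y$ of $d$ users other than $u$, let $\mathcal A(Y)$ be the set of $N'$ items recommended to $u$ after training on $Y\cup\{u\}$. The algorithm $\mathcal A$ is arbitrary and may be randomized.

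**Item probabilities:** Let $q_i=\Pr(i\in\mathcal A(Y))$, where $Y$ is drawn uniformly from the clean users. In [1], a base system votes for $u$ only when $u$ is sampled, so the item probability used there is $p_i=\frac sn q_i$. For a vector $x$ and a set $H$, we write $x(H)=\sum_{j\in H}x_j$.

### 2.2 Data Poisoning Attacks

An attack adds at most $e$ rows with arbitrary ratings to $\mathbf M$. The set of matrices obtainable in this way is $\mathcal L(\mathbf M,e)$. Define
$$\tau(\nu,k)=\binom{\nu-k}{d}\Big/\binom{\nu}{d},\qquad \tau=\tau(n+e-1,e),\qquad \lambda=\frac{1-\tau}{\tau}.$$
Thus $\tau(\nu,k)$ is the probability that a random $d$-subset of $\nu$ users misses $k$ given users.

## 3 Problem Formulation

**Threat model:** As in [1], the attacker knows $\mathbf M$, the base algorithm and the defense. Given a set of items $\mathcal I_u$, a recommender system $\mathcal T$ *certifies* $r$ if its top-$N$ list satisfies
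$$\min_{\mathbf M'\in\mathcal L(\mathbf M,e)}|\mathcal I_u\cap\mathcal T(\mathbf M',u)|\ge r .$$
We assume $m\ge|\mathcal I_u|+N$.

**The guarantee of PORE:** Suppose $q_i\ge\underline q_i$ for $i\in\mathcal I_u$ and $q_j\le\overline q_j$ for $j\notin\mathcal I_u$. List $\mathcal I_u$ as $\mu_1,\mu_2,\dots$ in decreasing order of $\underline q$. For $1\le r\le\min(|\mathcal I_u|,N)$, take the $N-r+1$ items outside $\mathcal I_u$ with the largest $\overline q$. Let $\mathcal H_c$ consist of the $c$ of them with the smallest $\overline q$. Consider the condition
$$\underline q_{\mu_r}>\min_{1\le c\le N-r+1}\frac{\overline q(\mathcal H_c)+\Lambda_c}{c}.\tag{1}$$

The constant $\sigma$ of [1] equals $\frac sn\lambda$, and the roundings in [1] only make its constraint harder to satisfy. Hence Theorem 1 of [1] certifies $r$ only if (1) holds with $\Lambda_c$ equal to
$$\Lambda_c^{\mathrm{PORE}}=\lambda\min(c,N').$$
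If $N'\ge N$ and $\tau\le1/2$, this never happens.

## 4 Our DORE

### 4.1 Overview

DORE lets each item choose its most favorable guess of the fake users, and scores the item by its vote share under that guess. An item can always guess correctly, so its score is at least its clean probability. An item promoted by the attacker must also delete users. The deletion discards a large part of the poisoned base systems that support it.

### 4.2 Our Ensemble Recommender System

DORE takes $\tau$ as a parameter. Given a possibly poisoned matrix, let $V$ be its set of users other than $u$, let $\nu=|V|$, and let
$$k=k(\nu)=\max\{k':\tau(\nu,k')\ge\tau\}.$$
Let $Y$ be a uniform $d$-subset of $V$. For $F\subseteq V$ with $|F|\le k$, define
$$q_i^F=\Pr(i\in\mathcal A(Y)\mid Y\cap F=\emptyset),\qquad g_i=\max_{|F|=k}q_i^F.\tag{2}$$
DORE returns the $N$ items with the largest scores $g_i$, breaking ties arbitrarily.

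DORE does not need to know the actual number $e'\le e$ of fake users. Since $\nu=n+e'-1$, we have $\tau(\nu,e')\ge\tau>\tau(\nu,e+1)$. Therefore
$$e'\le k(\nu)\le e.\tag{3}$$

### 4.3 Deriving the Certified Intersection Size

For $k$-subsets $F_0,F_1,\dots$ of $V$, let $Z_l$ be the indicator of $Y\cap F_l=\emptyset$. Define
$$\Lambda_c(\nu,k)=\frac1{\tau(\nu,k)}\max_{F_0,\dots,F_c}\mathbb E\big[(1-Z_0)\min(Z_1+\dots+Z_c,\,N')\big].\tag{4}$$

**Theorem 1.** *For every base algorithm, matrix $\mathbf M$, user $u$ and set $\mathcal I_u$, DORE certifies every $r$ that satisfies (1) with*
$$\Lambda_c=\max_{n-1\le\nu\le n+e-1}\Lambda_c(\nu,k(\nu)).$$
*For poisoned matrices with exactly $\nu+1$ rows, the constants $\Lambda_c(\nu,k(\nu))$ suffice. Moreover, $\Lambda_c\le\Lambda_c^{\mathrm{PORE}}$, with strict inequality whenever $e\ge1$ and $s\ge c+2$.*

*Proof.* See Appendix A. ∎

DORE therefore certifies at least as much as PORE on every instance. The next proposition makes the constants explicit. Write $\tau_j=\tau(\nu,jk)$ and
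$$\Lambda^\infty_c(x)=\frac{1-x}{x}\,\mathbb E\min(\mathrm{Bin}(c,x),N').$$

**Proposition 1.** *(a) If $(c+1)k\le\nu$, then pairwise disjoint sets attain the maximum in (4), and*
$$\Lambda_c(\nu,k)=\frac1{\tau_1}\sum_{a=1}^{c}\binom ca\min(a,N')\sum_{l=0}^{c+1-a}(-1)^l\binom{c+1-a}{l}\tau_{a+l}.$$
*For $c\le N'$ this equals $c(1-\tau_2/\tau_1)$.*

*(b) Fix $c$ and $x_0>0$. As $d\to\infty$, we have $\Lambda_c(\nu,k)=\Lambda_c^\infty(\tau_1)+O(1/d)$, uniformly over $\nu\ge2d$ and $\tau_1\ge x_0$. The function $\Lambda_c^\infty$ is continuous and nonincreasing.*

*Proof.* See Appendix A. ∎

**Optimality:** Call $\min_{i\in\mathcal I_u}q_i-\max_{j\notin\mathcal I_u}q_j$ the *gap* of $\mathcal I_u$. Let $|\mathcal I_u|=r$ and $c=N-r+1$. By Theorem 1, DORE keeps all of $\mathcal I_u$ whenever the gap exceeds $\Lambda_c(\nu,k)/c$. The next theorem shows that this threshold cannot be lowered, even by a defender who knows $\mathcal A$ and the exact number of fake users.

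**Theorem 2.** *Let $1\le r\le N$, $c=N-r+1$, $(c+1)k\le\nu$ and $k\le\nu-d$. Suppose that $r=1$ or $N'\ge N$. For every $\gamma<\Lambda_c(\nu,k)/c$ and all large enough $m$, there are a base algorithm and a matrix $\mathbf M'$ with $\nu+1$ rows that have the following property. For every list $W$ of $N$ items, there are a clean matrix obtained by deleting $k$ users from $\mathbf M'$, and a set $\mathcal I_u$ of $r$ items with gap above $\gamma$, such that $|W\cap\mathcal I_u|<r$.*

*Proof.* See Appendix B. ∎

### 4.4 Certifying Part of a Long List

Below the threshold, several incompatible guesses of the fake users may look equally convincing. A list can still be divided among them. We now determine how much this achieves.

Define the *disagreement* of the clean base systems as
$$\varepsilon=1-\frac1{N'}\max_{|C|=N'}q(C).$$
It is the expected fraction of the best common list that a clean base system omits. Call $i$ a *majority item* if $q_i>1/2$. A list with $r$ majority items contains at least $r-|\{j\notin\mathcal I_u:\overline q_j>1/2\}|$ items of $\mathcal I_u$. A guarantee on majority items therefore gives a certified intersection size.

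**Theorem 3.** *Let $\rho:[0,\frac1{20}]\to[0,N']$ be nonincreasing, and consider the inequality*
$$\sum_{j=0}^{\lfloor 1/(20\tau)\rfloor}\rho(j\tau)\le N.\tag{5}$$

*(a) Let $m$ be large enough. Suppose a recommender system returns at least $\rho(\varepsilon)$ majority items for every base algorithm, every $\mathbf M$ with $n$ users and $\varepsilon\le\frac1{20}$, and every $\mathbf M'\in\mathcal L(\mathbf M,e)$. Then (5) holds.*

*(b) Conversely, suppose that (5) holds and $3e\le\tau(n-e-s)$. Then there is a deterministic recommender system that, on all such inputs, returns at least*
$$\tfrac25\,b-4\sqrt{2b\ln(1/\tau)}$$
*majority items, where $b=\lfloor\rho(\varepsilon)/20\rfloor$.*

*Proof.* See Appendix C. ∎

The condition on $e$ holds when $s\le n/2$ and $s$ exceeds a large constant times $\tau^{-1}\ln(1/\tau)$. The system in (b) is given $\tau$ and $\rho$, but not $\varepsilon$.

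**The optimal order:** Let $N'=N$, and let $\rho$ be constant on $[0,\varepsilon]$ and zero afterwards. Then (5) reads $\rho(\varepsilon)\le N/(1+\lfloor\varepsilon/\tau\rfloor)$. Under the conditions of Theorem 3, the best guarantee for disagreement at most $\varepsilon$ is therefore
$$\Theta\!\left(\frac{N\tau}{\tau+\varepsilon}\right),$$
provided this quantity exceeds a large constant times $1+\ln(1/\tau)$. PORE certifies zero here for all $\tau\le1/2$.

**Comparison with all voting rules:** A rule that sees only the distribution of $\mathcal A(Y)$ cannot guarantee more than $2\tau N$ items, even when $\varepsilon=0$. To see this, take $\lfloor1/\tau\rfloor$ disjoint lists and an attack with $e$ fake users. Let the clean base systems all return one of the lists. Let the poisoned ones randomize so that the overall distribution is uniform on the lists. The rule cannot tell which list is the clean one, and some list receives at most $N/\lfloor1/\tau\rfloor\le2\tau N$ slots. Theorem 3 exceeds this limit by a factor of order $1/(\tau+\varepsilon)$.

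### 4.5 Computing the Certificate and the Recommendations

Condition (1) uses the same probability bounds as PORE, so certification requires no additional training. Computing the scores (2) exactly, however, requires a search over $\binom\nu k$ sets.

We avoid this search by drawing a bounded number of random groups of users and treating each group as one user. We solve (2) on this small instance and average the scores over independent repetitions.

**Theorem 4.** *For every $\tau\in(0,1)$, $\delta>0$ and $N$, there are constants $s_0$ and $K$ with the following property. Suppose $s_0\le s\le n/2$, $\tau(n+e-1,e)\ge\tau$ and $\alpha\in(0,1)$. There is a randomized polynomial-time recommender system that trains at most $K\ln(2m/\alpha)$ base systems for $u$. For each fixed $\mathbf M'\in\mathcal L(\mathbf M,e)$, with probability at least $1-\alpha$, its list contains at least $r$ items of $\mathcal I_u$ whenever (1) holds with $\Lambda_c=\Lambda_c^\infty(\tau)+c\delta$.*

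*Proof.* See Appendix D. ∎

## 5 Evaluation

We compare the certificates by evaluating their formulas; we have not run experiments on datasets. The table gives the gap needed to certify $r=1$ when $N=10$, $\tau=0.3$ and $s$ is large. With the MovieLens-100k parameters of [1], namely $n=943$ and $s=200$, five fake users give $\tau\approx0.31$.

| $N'$ | 1 | 3 | 5 | 10 |
|---|---|---|---|---|
| PORE | 0.233 | 0.700 | 1.167 | 2.333 |
| DORE (optimal by Theorem 2) | 0.227 | 0.569 | 0.686 | 0.700 |

A gap is at most 1, so PORE certifies nothing in the last two columns. The gain in the first column is small, and Theorem 2 shows that no method can enlarge it.

## 6 Related Work

**Certified recommender systems:** PORE [1] is the closest work. We take from it the model, the form of condition (1), and the order-statistic step in the proof of Theorem 1. That step also appears in top-$k$ and multi-label smoothing [3, 4]. Lai et al. [2] adapt PORE's framework to random node and edge deletion against fake users of bounded degree. All of these methods rank items by vote share.

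**Certified classifiers:** Poisoning certificates are known for bagging [5], for partitions and overlapping buckets [6, 7], and for combinations of subsampling and noise [8]. Run-off election [9] improves partition certificates by changing the aggregation rule for a single label. Hammoudeh and Lowd [10] give top-$k$ certificates that are tight for plurality voting. Tightness in this literature usually concerns a fixed rule, whereas Theorems 2 and 3(a) apply to every rule.

**Sources of our techniques:** Searching over large subsets of the data is familiar from resilience [11] and from private evaluation of black-box functions [12]. Lemma 2 below is a fixed-sample-size counterpart of the fact that associated variables dominate independent ones in the supermodular order [13]. Keeping a packing of plausible answers is standard in list-decodable learning [14]. Dividing seats among cohesive groups is the idea of proportional representation [15]. The reduction to a bounded random instance follows the spirit of dense property testing [16].

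## 7 Discussion and Limitations

**Large fractions of fake users:** The authors of [1] leave open whether a nontrivial $r$ is possible when a large fraction $\phi=e/(n+e)$ of the users is fake. Theorem 3(a) gives an obstruction for methods that accept any base algorithm. To keep even one majority item on all instances with disagreement at most $\varepsilon\le1/20$, one needs $\varepsilon<N\tau\le N(1-\phi)^{s-1}$.

**Knowledge of the budget:** Unlike PORE, our systems take $\tau$ as a parameter. Their guarantees cover every attack within the budget, including the empty attack. Their output on clean data may differ from PORE's.

**Constants and cost:** Theorem 3(b) is informative only for very long lists. It uses a separate system from DORE, based on exhaustive search. The constants in Theorem 4 are large, and its guarantee assumes that the attack is chosen before the algorithm's random bits.

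## 8 Conclusion and Future Work

Recording which users each base system saw yields a certificate that is never weaker than PORE's and can remain positive after the vote has collapsed. Open problems include the exact gap threshold when $r>1$ and $N'<N$, the best constant in Theorem 3, and an implementation that is practical on benchmark datasets.

## A Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Suppose $V$ contains at most $k$ fake users and $k\le\nu-d$. Then $g_i\ge q_i$ for every item $i$, and $g(H)\le q(H)+\Lambda_c(\nu,k)$ for every set $H$ of $c$ items.*

*Proof.* Let $F_0$ be uniform among the $k$-subsets of $V$ that contain all fake users. By symmetry, a uniform $d$-subset of $V\setminus F_0$ is a uniform $d$-subset of the genuine users in $V$. Hence $\mathbb E_{F_0}q^{F_0}=q$, which gives $g_i\ge q_i$.

Now fix $F_0$. Label the items of $H$ as $1,\dots,c$, and let $F_j$ attain the maximum that defines $g_j$. Since $|\mathcal A(Y)|=N'$, every outcome satisfies
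$$\sum_{j=1}^c Z_j\mathbf 1\{j\in\mathcal A(Y)\}\le Z_0\,|H\cap\mathcal A(Y)|+(1-Z_0)\min\Big(\sum_{j=1}^cZ_j,\,N'\Big).$$
Taking expectations and dividing by $\tau(\nu,k)$ gives $g(H)\le q^{F_0}(H)+\Lambda_c(\nu,k)$. Averaging over $F_0$ completes the proof. ∎

**Proof of Theorem 1:** Let $W$ be DORE's list on $\mathbf M'\in\mathcal L(\mathbf M,e)$, and suppose $|W\cap\mathcal I_u|<r$. Lemma 1 applies by (3).

Some $i\in\{\mu_1,\dots,\mu_r\}$ is missing from $W$. Thus every $j\in W$ has $g_j\ge g_i\ge\underline q_{\mu_r}$. The list also contains at least $N-r+1$ items outside $\mathcal I_u$. Fix $N-r+1$ of them. For $c\le N-r+1$, let $H$ consist of the $c$ of these with the smallest $\overline q$. Comparing order statistics gives $\overline q(H)\le\overline q(\mathcal H_c)$. Therefore
$$c\,\underline q_{\mu_r}\le g(H)\le\overline q(\mathcal H_c)+\Lambda_c(\nu,k)$$
for every such $c$. This contradicts (1).

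The expectation in (4) is at most $(1-\tau_1)\min(c,N')$, and $\tau_1\ge\tau$. Hence $\Lambda_c(\nu,k)\le\lambda\min(c,N')$.

Finally, suppose $e\ge1$ and $d\ge c+1$. If $k=0$, then $\Lambda_c(\nu,k)=0<\lambda$. If $k\ge1$, some $d$-set meets all of $F_0,\dots,F_c$. On that set, $1-Z_0=1$ while the minimum in (4) is zero. The inequality is strict in both cases. ∎

**Lemma 2.** *Let $\Psi$ be a submodular function on the subsets of an index set of size $J$, and let $Jk\le\nu$. Among all families of $J$ $k$-subsets of $V$, the pairwise disjoint families maximize $\mathbb E\,\Psi(\{l:Z_l=1\})$.*

*Proof.* Suppose a user $v$ lies in $F_a$ and in another set of the family. The union then has fewer than $Jk$ elements, so some user $w$ lies in none of the sets. Replace $v$ by $w$ in $F_a$ only.

Samples that contain both or neither of $v,w$ are unaffected. Pair the remaining samples as $R\cup\{v\}$ and $R\cup\{w\}$. Let $S$ index the sets that $R$ misses, and let $P$ index the original sets that contain $v$. The contribution of this pair changes from
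$$\Psi(S\setminus P)+\Psi(S)\qquad\text{to}\qquad\Psi\big(S\setminus(P\setminus\{a\})\big)+\Psi(S\setminus\{a\}).$$
The two new arguments have intersection $S\setminus P$ and union $S$. By submodularity, the contribution does not decrease.

Each replacement enlarges the union of the family, so the process ends at a disjoint family. All disjoint families have the same value by symmetry. ∎

**Proof of Proposition 1:** (a) Let $\Psi(S)=\mathbf 1\{0\notin S\}\min(|S|,N')$. Adding an index $j\ne0$ changes $\Psi$ by $\mathbf 1\{0\notin S,\ |S|<N'\}$. Adding the index $0$ changes it by $-\min(|S|,N')$. Both increments are nonincreasing in $S$, so $\Psi$ is submodular and Lemma 2 applies.

For disjoint sets, any $j$ of the indicators are simultaneously 1 with probability $\tau_j$. Inclusion–exclusion gives the formula. If $c\le N'$, the expectation is $c\,\mathbb E[(1-Z_0)Z_1]=c(\tau_1-\tau_2)$.

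(b) Put $y_l=k/(\nu-l)$ for $0\le l<d$. For $jk\le\nu$,
$$\tau_j=\prod_{l<d}(1-jy_l)_+.\tag{6}$$
Let $t_0=\ln(1/x_0)$. From $\tau_1\ge x_0$ we get $dk/\nu\le\sum_ly_l\le t_0$. Consequently $y_l\le2t_0/d$, and $(c+1)k\le\nu$ for large $d$.

Since $0\le(1-y)^j-(1-jy)_+\le j^2y^2/2$ on $[0,1]$, we obtain $0\le\tau_1^j-\tau_j\le j^2t_0^2/d$. Replacing each $\tau_j$ by $\tau_1^j$ in the formula of (a) makes the indicators independent and gives $\Lambda^\infty_c(\tau_1)$. The error is $O(1/d)$.

Continuity and monotonicity follow from the identity
$$\Lambda_c^\infty(x)=c(1-x)\,\mathbb E\min\Big(1,\frac{N'}{1+\mathrm{Bin}(c-1,x)}\Big).\qquad∎$$

## B Proof of Theorem 2

Take $\mathbf M'$ with distinct rows, so that the base algorithm can recognize its users. All items below are chosen among those that $u$ has not rated.

Fix disjoint $k$-sets $F_0,\dots,F_c\subseteq V$. Fix a set $D$ of $r-1$ items, further items $a_0,\dots,a_c$, and a large pool of filler items. Put $h=N'-r+1\ge1$ and $B=Z_0+\dots+Z_c$. On input $Y$, the base algorithm returns:

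- all of $D$;
- a uniformly random $\min(B,h)$-subset of $\{a_l:Z_l=1\}$;
- uniformly random fillers in the remaining positions.

Choose the pool so large that each filler is returned with probability at most $\eta$, where $0<\eta<\Lambda_c(\nu,k)/c-\gamma$.

Suppose $F_0$ is the set of fake users, so that $q=q^{F_0}$. The item $a_0$ is returned only if $Z_0=1$. By symmetry,
$$(c+1)\,q_{a_0}=\frac{\mathbb E\min(B,h)}{\tau_1},\qquad q_{a_0}+c\,q_{a_1}=\frac{\mathbb E[Z_0\min(B,h)]}{\tau_1}.$$
Subtracting gives
$$c\,(q_{a_0}-q_{a_1})=\frac{\mathbb E[(1-Z_0)\min(B,h)]}{\tau_1}.$$
If $r=1$, then $h=N'$. If $N'\ge N$, then $N'\ge h\ge c$. In both cases $\min(B,h)=\min(B,N')$ whenever $Z_0=0$. By Proposition 1(a), the right side equals $\Lambda_c(\nu,k)$.

Items of $D$ have probability 1. Hence $D\cup\{a_0\}$ has gap at least $\Lambda_c(\nu,k)/c-\eta>\gamma$. By symmetry, the same holds for $D\cup\{a_l\}$ when $F_l$ is the set of fake users.

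The set $D\cup\{a_0,\dots,a_c\}$ has $N+1$ items. Every list $W$ of $N$ items therefore misses an element of some $D\cup\{a_l\}$. Take this set as $\mathcal I_u$, and delete $F_l$ to obtain the clean matrix. ∎

## C Proof of Theorem 3

### C.1 Necessity

Let $\mathbf M'$ have $n+e$ distinct rows, and put $j^*=\lfloor1/(20\tau)\rfloor$. A uniformly random $e$-subset of $V$ misses any fixed $d$-set with probability $\binom{\nu-d}{e}/\binom{\nu}{e}=\tau$. By averaging, we can therefore choose $e$-sets $F_0,\dots,F_{j^*}$ one after another so that
$$\sum_{l<j}\mathbb E[Z_lZ_j]\le j\tau^2\qquad\text{for every }j.$$

Take disjoint $N'$-sets $C_0,\dots,C_{j^*}$ of items that $u$ has not rated. Let $\mathcal A(Y)=C_j$ for the least $j$ with $Z_j=1$, and let $\mathcal A(Y)=C_0$ if there is no such $j$.

Suppose $F_j$ is the set of fake users. A clean base system then returns $C_j$ with probability at least $1-j\tau\ge19/20$. Hence $\varepsilon\le j\tau$, and the majority items are exactly those of $C_j$.

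The recommender system receives the same input for every $j$. Its list must therefore contain at least $\rho(j\tau)$ items of each $C_j$. Summing over $j$ gives (5). ∎

### C.2 Sufficiency

Let $k=k(\nu)$ and $t=\ln(1/\tau)$. For each set $C$ of $N'$ items, define from the observed matrix
$$\varepsilon(C)=1-\frac1{N'}\max_{|F|=k}q^F(C).$$

**Lemma 3 (packing).** *Suppose $C_0,\dots,C_j$ have pairwise intersections of size at most $N'/2$, and $\varepsilon(C_l)\le\xi\le1/20$ for all $l$. Then $\xi\ge j\tau/18$.*

*Proof.* We first bound the overlap probabilities. By (6), $\tau_3\le\tau_1\tau_2$. Put $x_l=y_l/(1-y_l)=k/(\nu-k-l)$. By (3) and the assumption on $e$,
$$x_l\le\frac{e}{n-e-s}\le\frac\tau3 .$$
Also $\sum_lx_l\le\prod_l(1+x_l)=1/\tau_1\le1/\tau$. Therefore
$$\frac{\tau_2}{\tau_1^2}=\prod_l(1-x_l^2)\ge1-\sum_lx_l^2\ge\frac23 .$$
(If $e=0$, all $\tau_j$ equal 1 and these bounds are immediate.)

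Let $J=j+1$, and assume for now that $(J-2)\tau_1\le1$. Then $Jk\le3e/\tau\le\nu$. Let $F_l$ attain the maximum in $\varepsilon(C_l)$, and put
$$B=\sum_lZ_l,\qquad X_l=\frac{|C_l\setminus\mathcal A(Y)|}{N'}.$$
Thus $\mathbb E[Z_lX_l]\le\tau_1\xi$.

Any two of the sets have a union of size at least $3N'/2$, so $X_l+X_{l'}\ge1/2$. At most one $X_l$ can be below $1/4$. It follows that $\sum_lZ_lX_l\ge(B-1)_+/4$.

The function $S\mapsto-(|S|-1)_+$ is submodular. By Lemma 2, $\mathbb E(B-1)_+$ is smallest when the $F_l$ are disjoint. In that case we apply the Bonferroni inequality $(B-1)_+\ge\binom B2-\binom B3$. We obtain
$$4J\tau_1\xi\ \ge\ \binom J2\tau_2-\binom J3\tau_3\ \ge\ \binom J2\tau_2\Big(1-\frac{(J-2)\tau_1}3\Big)\ \ge\ \frac49\binom J2\tau_1^2 .$$
Hence $\xi\ge j\tau_1/18\ge j\tau/18$.

If instead $(J-2)\tau_1>1$, apply the same argument to $\lfloor1/\tau_1\rfloor+2$ of the sets. It gives $\xi>1/18$, a contradiction. ∎

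Next we choose representatives of a set that work for every guess at once. Let $\varphi(x)=(2x-1)_+$. This function is 2-Lipschitz, and $\varphi(x)\le\mathbf 1\{x>1/2\}$ on $[0,1]$.

**Lemma 4 (rounding).** *For every $N'$-set $C$ and integer $0\le b\le N'$, there is a $b$-subset $W\subseteq C$ such that, for all $F\subseteq V$ with $|F|\le k$,*
$$\sum_{i\in W}\varphi(q_i^F)\ge\frac b{N'}\sum_{i\in C}\varphi(q_i^F)-4\sqrt{2bt}.$$

*Proof.* Assume $b\ge1$. Draw $i_1,\dots,i_b$ independently and uniformly from $C$, and let $\sigma_1,\dots,\sigma_b$ be independent uniform signs.

We use two standard facts [17, Lemmas 26.2 and 26.9]. First, the expected largest one-sided deviation of an i.i.d. sum over a function class is at most twice the expected largest Rademacher sum. Second, applying an $L$-Lipschitz function to each coordinate increases the latter by a factor of at most $L$. Together they give
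$$\mathbb E\max_F\Big[\frac b{N'}\sum_{i\in C}\varphi(q_i^F)-\sum_{l=1}^b\varphi(q^F_{i_l})\Big]\le4\,\mathbb E\max_F\sum_{l=1}^b\sigma_lq^F_{i_l}.\tag{7}$$

Fix the $i_l$, and put $X=\sum_l\sigma_l\mathbf 1\{i_l\in\mathcal A(Y)\}$. For fixed signs, $\sum_l\sigma_lq^F_{i_l}$ is the expectation of $X$ conditional on an event of probability at least $\tau$. For $\eta>0$, Jensen's inequality gives
$$\exp\Big(\eta\max_F\sum_l\sigma_lq^F_{i_l}\Big)\le\frac1\tau\,\mathbb E_{Y,\mathcal A}\exp(\eta X).$$
The average of the right side over the signs is at most $\exp(t+\eta^2b/2)$. By Jensen's inequality again, the expected maximum is at most $t/\eta+\eta b/2$. Optimizing $\eta$ bounds (7) by $4\sqrt{2bt}$.

It remains to remove repetitions, as in Hoeffding's comparison of sampling with and without replacement [18]. Extend $\{i_1,\dots,i_b\}$ uniformly at random to a $b$-subset $W$ of $C$. Given $W$, each $i_l$ is uniform on $W$. Hence
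$$\mathbb E\Big[\sum_l\varphi(q^F_{i_l})\,\Big|\,W\Big]=\sum_{i\in W}\varphi(q_i^F).$$
By convexity of the maximum, the left side of (7) does not increase when the sum over $l$ is replaced by the sum over $W$. Some $W$ does at least as well as the expectation. ∎

**The recommender system:** Scan the sets $C$ with $\varepsilon(C)\le1/20$ in nondecreasing order of $\varepsilon(C)$. Keep a set if it meets every previously kept set in at most $N'/2$ items. Call the kept sets $C_0,C_1,\dots$. From $C_j$, select
$$b_j=\lfloor\rho(\varepsilon(C_j))/20\rfloor$$
items by Lemma 4. Return all selected items, padded arbitrarily to length $N$.

**The list fits:** Lemma 3 gives $\varepsilon(C_j)\ge j\tau/18\ge\lfloor j/20\rfloor\tau$. By monotonicity of $\rho$ and (5),
$$\sum_jb_j\le\frac1{20}\sum_j\rho\big(\lfloor j/20\rfloor\tau\big)\le N.$$

**The guarantee:** Let $C$ satisfy $q(C)=(1-\varepsilon)N'$ on the clean matrix. As in Lemma 1, $q$ is an average of vectors $q^F$ with $|F|=k$. Hence $\varepsilon(C)\le\varepsilon$.

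Whether or not $C$ is kept, some kept $C_j$ has $\varepsilon(C_j)\le\varepsilon$ and $|C\cap C_j|\ge N'/2$. Therefore $b_j\ge b$, and
$$\sum_{i\in C_j}\varphi(q_i)\ge\sum_{i\in C\cap C_j}\big(1-2(1-q_i)\big)\ge\frac{N'}2-2\varepsilon N'\ge\frac25N'.$$
Apply Lemma 4 with $F$ equal to the true set of fake users, for which $q^F=q$. The list contains at least $\frac25b_j-4\sqrt{2b_jt}$ majority items. The positive part of this expression is nondecreasing in $b_j$, which proves the claim. ∎

## D Proof of Theorem 4

Let $k=k(\nu)$ and $t=\ln(1/\tau)$. There are at most $k$ fake users, and $\nu\ge2d$. Moreover,
$$\tau\le\tau(\nu,k)\le(1-d/\nu)^k,\qquad\text{so}\qquad kd/\nu\le t.\tag{8}$$
We will choose an integer $L\ge2$, then an integer $a$, and then $s_0$. Each is taken sufficiently large in terms of $\tau,\delta,N$ and the earlier choices.

**One round:** Put $h=\lfloor d/a\rfloor$.

1. Permute $V$ uniformly at random. Let $R$ consist of the first $d-ah<a$ users.
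2. From the following users, form $G=\min\big(La,\lfloor(\nu-|R|)/h\rfloor\big)$ disjoint groups of size $h$.
3. For each choice of $a$ groups, train a base system on those groups together with $R$ and $u$. It uses exactly $s$ users.
4. Put $\kappa=\lceil Lt+L^{2/3}\rceil$ if $G=La$, and $\kappa=k$ otherwise.
5. From the resulting lists, compute scores $\hat g_i$ by (2), with groups as users and $(G,a,\kappa)$ in place of $(\nu,d,k)$.

The algorithm averages $\hat g$ over $T=\lceil32\delta^{-2}\ln(2m/\alpha)\rceil$ independent rounds and returns the top $N$ items. A round trains at most $\binom{La}a$ base systems and searches over at most $2^{La}$ sets. This gives the stated cost.

**The constant of the small instance:** We have $(\nu-|R|)/h=a(\nu-|R|)/(d-|R|)\ge a\nu/d$, so $G\ge2a$. If $G<La$, then $\nu<|R|+Lah\le Ld$, and (8) gives $\kappa=k\le Lt$. In both cases $\kappa$ is bounded in terms of $L$ and $t$. Thus $\kappa\le G-a$ for large $a$.

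The small instance has survival probability
$$\hat\tau=\binom{G-\kappa}a\Big/\binom Ga\ \ge\ \Big(1-\frac a{G-\kappa}\Big)^\kappa .$$

If $G=La$, the right side tends to $(1-1/L)^\kappa$ as $a\to\infty$. This limit tends to $\tau$ as $L\to\infty$.

If $G<La$, then $G>a\nu/d-1$. Hence $a/(G-\kappa)\le d/\nu+o(1)$ uniformly as $a\to\infty$. Since $k\le Lt$, (8) gives $\hat\tau\ge\tau-o(1)$.

We can therefore make $\hat\tau$ exceed any prescribed number below $\tau$. Let $\hat\Lambda_c$ denote the constant (4) of the small instance. By Proposition 1(b), large enough $L$ and $a$ ensure
$$\hat\Lambda_c\le\Lambda_c^\infty(\tau)+\delta/2\qquad\text{for all }c\le N.$$

**Most rounds are good:** Call a round *good* if $R$ contains no fake user and at most $\kappa$ groups contain one. The first requirement fails with probability at most $ak/\nu\le at/d$.

The second can fail only when $G=La$. The number of fake users in the groups is then hypergeometric, with mean and variance at most $Lt$. By Chebyshev's inequality, it exceeds $\kappa$ with probability at most $tL^{-1/3}$. For large $L$ and $s_0$, a round is good with probability at least $1-\delta/8$.

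**Bounding the scores:** In a good round, let $\hat q_i$ be the vote share of item $i$ among the trained base systems that saw no fake user. Apply Lemma 1 to the small instance, regarding contaminated groups as fake users. It gives
$$\hat g_i\ge\hat q_i,\qquad \hat g(H)\le\hat q(H)+\hat\Lambda_{|H|}.$$

Goodness depends only on the positions of the fake users in the permutation. Given those positions, every training set free of fake users is uniformly distributed over the genuine ones. Hence $\mathbb E[\hat q_i\mid\text{good}]=q_i$. Since scores lie in $[0,1]$,
$$\mathbb E\hat g_i\ge q_i-\delta/8,\qquad\mathbb E\hat g(H)\le q(H)+\hat\Lambda_{|H|}+|H|\delta/8 .$$

By Hoeffding's inequality [18] and a union bound, with probability at least $1-\alpha$ all $m$ averaged scores $\tilde g_i$ are within $\delta/8$ of their means. On this event, for all items $i$ and all $H$ with $|H|=c\le N$,
$$\tilde g_i\ge q_i-\delta/4,\qquad\tilde g(H)\le q(H)+\hat\Lambda_c+c\delta/4 .$$

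If the list contains fewer than $r$ items of $\mathcal I_u$, the argument for Theorem 1 now gives
$$c\,\underline q_{\mu_r}\le\overline q(\mathcal H_c)+\hat\Lambda_c+c\delta/2\le\overline q(\mathcal H_c)+\Lambda_c^\infty(\tau)+c\delta$$
for every $c\le N-r+1$. This contradicts (1). ∎
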